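# Minimizing Wasserstein-Lipschitz Convex Functionals via Bounded KL Proximal Steps: The Optimal Deterministic Exponent Is $1+\frac{4}{3d+2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit KL proximal descent (IKLPD) minimizes a convex, $W_1$-Lipschitz functional of a probability measure on $[0,1]^d$ at rate $O(k^{-1}\log k)$. We determine how far this rate can be improved by any deterministic algorithm that takes $k$ exact KL proximal steps of bounded size, from centers of its choice, and observes the objective values. For fixed dimension, Lipschitz constant and step size bound, the optimal worst-case error is $k^{-1-4/(3d+2)}$, up to logarithmic factors. IKLPD can therefore be accelerated by a power of $k$ in every fixed dimension, but never to the Euclidean rate $k^{-2}$. The lower bound holds for piecewise linear functionals with finitely supported minimizers. The matching algorithm combines momentum, entropic regularization and a center-of-gravity step. Only oracle calls are counted, and the algorithm is not claimed to be practical.

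## 1 Introduction

Estimating a mixing distribution is one of several statistical tasks that reduce to minimizing a convex functional $\mathcal F$ over the set $\mathscr P(\Theta)$ of probability measures on $\Theta\subset\mathbb R^d$. For such tasks Yao, Huang and Yang [23] introduced implicit KL proximal descent (IKLPD),

$$\rho_k=\operatorname*{argmin}_{\rho\in\mathscr P(\Theta)}\ \mathcal F(\rho)+\frac1{\tau_k}D_{\rm KL}(\rho\,\|\,\rho_{k-1}).$$

The minimizer $\rho^*$ is often singular, and is then at infinite KL divergence from any initial density. Theorem 3 of [23] handles this case by assuming that $\mathcal F$ is Lipschitz at $\rho^*$ in the Wasserstein distance $W_1$. With a constant step size it gives the rate $O(d\log k/k)$ for discrete $\rho^*$. Larger steps improve the bound but make each subproblem harder, and the inner solver of [23] stops converging beyond a threshold. It is therefore natural to cap the step size and ask for the best use of $k$ implicit steps. Two examples frame the question.

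**Example 1 (Non-parametric maximum likelihood):** Let $\mathcal F(\rho)=-\frac1T\sum_{t\le T}\log\int p(X_t\,|\,\theta)\,d\rho(\theta)$ on $\Theta=[0,1]^d$, where each $p(X_t\,|\,\cdot)$ is positive and Lipschitz. This functional is convex and globally $W_1$-Lipschitz, and it has a discrete minimizer.

**Example 2 (Euclidean proximal steps):** In a Hilbert space, proximal steps of fixed size taken from extrapolated centers improve the rate from $k^{-1}$ to $k^{-2}$ [11]. The proof uses the quadratic scaling of the squared norm under dilations, which fails for the KL divergence.

**Our contributions.** We consider convex functionals on $\mathscr P([0,1]^d)$ that are globally $L$-Lipschitz in $W_1$, and exact implicit steps of size at most $\tau$. For $k\ge k_0(d)$ and $k^{-1/3}\le\tau L\le k^{1/d}$, we show that the deterministic minimax error is, up to powers of $\log k$,

$$\mathcal R_k:=L\,(\tau Lk^3)^{-\frac{d+2}{3d+2}}.$$

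For fixed $\tau$ and $L$ the exponent of $k^{-1}$ is $1+\frac4{3d+2}$. This equals $9/5$, $3/2$ and $15/11$ for $d=1,2,3$, and tends to $1$ as $d$ grows. The lower bound (Theorem 1) allows arbitrary centers, adaptive step sizes and unlimited computation. The upper bound (Theorem 2) needs no smoothness of $\mathcal F$ and no condition on $\rho^*$. For randomized algorithms we prove a weaker lower bound of order $k^{-1-2/d}$ (Proposition 3).

**More related works.** Chizat [7] obtains the rate $k^{-1}\log k$ for explicit entropic updates on measures, and accelerated rates, when the objective is smooth in total variation. His lower bounds concern particular algorithms and a particular proof technique. The accelerated Bregman methods of [13, 21, 22] improve on $k^{-1}$ under a scaling condition with exponent above one, whereas the uniform triangle scaling exponent of the KL divergence is one. Contracting proximal methods [8] accelerate by solving subproblems for a rescaled objective, which is a different oracle.

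On the negative side, Dragomir et al. [9] exclude acceleration under relative smoothness for a specially constructed kernel. The closest result to ours is by Aguirre and Ostrovskii [2]. They prove an $\Omega(1/k)$ lower bound for deterministic first-order methods on entropy-smooth functions over a simplex with $\Omega(k^2)$ vertices. Their oracle returns gradients, and their domain carries no ground metric. Placing their coordinatewise instance on a grid leads to the exponent $1+2/d$ of Proposition 3, which Theorem 1 improves in every dimension for deterministic methods. We know of no earlier sharp rate for KL proximal steps on the present class. Appendix B credits the techniques we borrow.

## 2 KL Proximal Oracle and Problem Class

Throughout, $\Theta=[0,1]^d$ carries the Euclidean metric, and convexity refers to mixtures of measures. A *query* is a pair $(\mu,s)\in\mathscr P(\Theta)\times[0,\tau]$. Its *answer* consists of the measure

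$$\rho^+=\operatorname*{argmin}_{\rho\in\mathscr P(\Theta)}\ \mathcal F(\rho)+\frac1sD_{\rm KL}(\rho\,\|\,\mu)\tag{1}$$

and the value $\mathcal F(\rho^+)$. For $s=0$ we set $\rho^+=\mu$, so evaluating $\mathcal F$ is also a query.

A *$k$-step algorithm* knows $d,L,\tau$ and $k$. It makes at most $k$ adaptive queries and returns some $\widehat\rho\in\mathscr P(\Theta)$. IKLPD is the case in which each answer is the next center.

**Assumption 1 (Convexity and $W_1$-continuity).** $\mathcal F$ is convex, and $|\mathcal F(\rho)-\mathcal F(\rho')|\le L\,W_1(\rho,\rho')$ for all $\rho,\rho'\in\mathscr P(\Theta)$.

Under this assumption (1) has a unique solution, and $\mathcal F$ attains its minimum $\mathcal F^*$ at some $\rho^*$.

**Remark 1.** Assumption 3 of [23] requires the Lipschitz inequality only for $\rho'=\rho^*$. Our lower bounds therefore also hold under the hypotheses of Theorem 3 of [23]. Our upper bound uses the global inequality.

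## 3 Theoretical Results

The two theorems hold uniformly over a range of step sizes that includes every fixed $\tau$ once $k$ is large.

**Assumption 2 (Step size range).** $k^{-1/3}\le\tau L\le k^{1/d}$.

### 3.1 Lower Bound for Deterministic Algorithms

**Theorem 1.** *For every $d\ge1$ there is $k_0(d)$ with the following property. If $k\ge k_0(d)$ and Assumption 2 holds, then for every deterministic $k$-step algorithm there is a functional satisfying Assumption 1 on which*

$$\mathcal F(\widehat\rho)-\mathcal F^*\ \ge\ \mathcal R_k\,(\log k)^{-6}.$$

*This functional is a maximum of finitely many linear functionals and has a finitely supported minimizer.*

**Remark 2.** Ignoring logarithms, the exponent arises as follows. On a grid of mesh $1/M$, a Lipschitz bump has height $G\approx L/M$, so an implicit step changes densities by a factor $1\pm\tau G$. We show that a group of $m\approx(\tau G)^{-2/3}$ bumps can then absorb $m$ queries. We chain $K=k/m$ groups, which leaves an error $G/(K\sqrt m)$. Later groups can be kept hidden if there are $K^2m$ bumps in all. Solving $M^d=K^2m$ gives $\mathcal R_k$.

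### 3.2 Convergence of an Accelerated Method

**Theorem 2.** *For every $d\ge1$ there is $k_0(d)$ with the following property. If $k\ge k_0(d)$ and Assumptions 1 and 2 hold, then the deterministic algorithm of Section 4 makes at most $k$ queries and returns $\widehat\rho$ with*

$$\mathcal F(\widehat\rho)-\mathcal F^*\ \le\ \mathcal R_k\,(\log k)^{13}.$$

**Remark 3.** Theorem 2 covers Example 1. Theorem 1 is a worst-case statement about the whole class, and does not say that likelihood functionals are equally hard. We have not optimized the logarithmic factors or $k_0(d)$.

### 3.3 Lower Bound for Randomized Algorithms

**Proposition 3.** *Let $d,k\ge1$, $\tau,L>0$ and $M=\lceil(192(k+1)^2)^{1/d}\rceil$. For every randomized $k$-step algorithm there is a functional satisfying Assumption 1 on which*

$$\mathbb E\,\mathcal F(\widehat\rho)-\mathcal F^*\ \ge\ \frac{\min\{1/\tau,\ L/(2M)\}}{16(k+1)}.$$

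**Remark 4.** For fixed $\tau$ and $L$, the best randomized exponent thus lies between $1+\frac4{3d+2}$ and $1+\frac2d$. We do not determine it exactly.

## 4 Acceleration via Soft Minimization

Replacing $(\mathcal F,\tau)$ by $(\mathcal F/L,\tau L)$, we assume $L=1$. Put $\Lambda=\log k$ and

$$N=\Big\lfloor\frac k{6\Lambda}\Big\rfloor,\quad M=\Big\lfloor\Big(\frac{\tau k^3}{\Lambda^{17}}\Big)^{\frac2{3d+2}}\Big\rfloor,\quad n=M^d,\quad G=\frac{\sqrt d}M,\quad B=\Big(\frac{G^2}\tau\Big)^{1/3},$$

$$\sigma=\frac{\Lambda^3}N,\quad \varepsilon=\frac{\Lambda^4B}N,\quad K=\frac{\tau B}{100\sigma},\quad \eta=\frac Bn,\quad \gamma=\frac{8G^2}B,\quad\alpha=k^{-11d}.$$

**Two grids.** Partition $\Theta$ into $n$ cubes of side $1/M$, called *blocks* and indexed by $i$. Partition each block into $k^{4d}$ equal cubes, called *cells* and indexed by $j$. When both indices occur in one term, $i$ is the block containing $j$.

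For vectors $v,x,y,z,u$ indexed by cells, $V_i,X_i,Y_i,Z_i,U_i$ denote their sums over block $i$. We identify a positive vector $y$ with the measure that spreads mass $y_j$ uniformly over cell $j$. Write $|y|=\sum_jy_j$ and $\bar y=y/|y|$.

**The envelope.** The algorithm decreases

$$E(y)=\min_{\rho\in\mathscr P(\Theta)}\ \mathcal F(\rho)+\frac1\tau\Big[D_{\rm KL}(\rho\,\|\,\bar y)+|y|-1-\log|y|\Big].$$

To *query $x$* means to submit $(\bar x,\tau)$. The answer determines $E(x)$ and

$$g_j=\frac1\tau\Big(1-\frac{\rho^+(\text{cell }j)}{x_j}\Big),\qquad c=E(x)-\langle g,x\rangle .$$

Let $b_i$ be the point closest to $0$ in the interval spanned by the values $g_j$ in block $i$. Set $r_j=\max\{g_j-b_i,-G\}$ and $\hat g_j=b_i+r_j$.

**Soft minimum.** Let $\mathcal D=\{v:\ v_j\ge\alpha,\ \sum_j(v_j-\alpha)\le1\}$. Put $\psi(s)=2s\log(s/\alpha)$ and $\Gamma=2\log(2/\alpha)$, so that $0\le\psi(s)\le\Gamma s$ on $[\alpha,2]$. The algorithm maintains weights $\kappa_i\ge B$ and a continuous function $\Phi$ on $\mathcal D$ such that

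$$\Phi(v)-B\sum_j\psi(v_j)-\sum_i\kappa_i\psi(V_i)\quad\text{is convex}.\tag2$$

It also maintains a set $H$ of *heavy* blocks. The other blocks are *light*.

For $h\in\mathbb R^H$, let $\Phi_H(h)$ be the minimum of $\Phi$ over $\{v\in\mathcal D:(V_i)_{i\in H}=h\}$, and let $v(h)$ be the unique minimizer. If this set is empty, $\Phi_H(h)=+\infty$. Define

$$\mathsf S(\Phi)=-\varepsilon\log\int e^{-\Phi_H(h)/\varepsilon}\,dh,\qquad z=\int v(h)\,\pi(dh),$$

where $\pi$ is the probability measure with density proportional to $e^{-\Phi_H/\varepsilon}$. For $H=\emptyset$ these are the minimum and the minimizer of $\Phi$. Thus $z$ is a center of gravity in the heavy block masses, and is obtained by regularized minimization in the remaining directions.

**Algorithm 1 (one run, with target level $\ell$).** Start with $y$ the uniform probability vector, $H=\emptyset$, $\kappa_i=B$ and $\Phi=B\sum_j\psi(v_j)+B\sum_i\psi(V_i)$. Perform $N$ rounds of the following steps.

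1. *Rebalancing.* While some light block has $\kappa_iZ_i\notin[\eta,K\eta]$, apply the relevant rule to the first such block and recompute $z$.
   - (a) If $\kappa_iZ_i<\eta$, add $\kappa_i\big[\psi(V_i)/(4\Gamma)-V_i/2\big]$ to $\Phi$, then multiply $\kappa_i$ by $1+1/(4\Gamma)$.
   - (b) If $\kappa_iZ_i>K\eta$, add $\kappa_iV_i$ to $\Phi$, then put $i$ in $H$.

2. *Query.* Query $x=(1-\sigma)y+\sigma z$. Call cell $j$ *fresh* if $z_j>Kx_j$. Compute
$$w_0=\min\Big\{1,\ \min_{i\notin H}\frac{\kappa_i}{16|b_i|}\Big\},\qquad \delta_j=4\sigma\Big[\frac{w_0Z_i|b_i|}{\kappa_iX_i}\mathbf 1_{i\notin H}+\frac{z_j|r_j|}{Bx_j}\mathbf 1_{j\text{ not fresh}}\Big],$$
$$y'_j=x_j\big(1-\operatorname{sgn}(g_j)\delta_j\big),\qquad \Delta=c-\ell+\langle\hat g,z\rangle-2w_0\sum_{i\notin H}\frac{Z_ib_i^2}{\kappa_i}-2\sum_{j\text{ not fresh}}\frac{z_jr_j^2}B .$$

3. *Descent round (if $w_0\Delta\le2\varepsilon$).* If $w_0<1$, first *enlarge* the step: take the first light block attaining the minimum in $w_0$, add $K\sigma$ to $\delta_j$ on its cells, recompute $y'$, and put this block in $H$. In either case set $y\leftarrow y'$.

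4. *Cut round (if $w_0\Delta>2\varepsilon$).* With $w=2\varepsilon/\Delta$, set $y\leftarrow(1-w)y+wy'$. Add to $\Phi$ the positive part of
$$A(v)=w\Big(c-\ell+\langle\hat g,v\rangle+\gamma\sum_{j\text{ fresh}}v_j\Big).$$

After the last round, query $y$ and return the answer.

**Choice of the level.** Let $\rho_0$ be the uniform measure, and put $\varepsilon_1=2\sigma\varepsilon N+k^{-3}$. Bisect the interval $[\mathcal F(\rho_0)-\sqrt d,\ \mathcal F(\rho_0)]$ until its length is at most $k^{-3}$. At each midpoint $\ell$, run Algorithm 1. Keep the lower half if the returned value is at most $\ell+\varepsilon_1$, and the upper half otherwise. The output $\widehat\rho$ is the best measure evaluated.

# Supplementary Materials: Appendix

## A Backgrounds and Facts

We use Kantorovich–Rubinstein duality and three classical results.

- **Minimax theorem [18].** Consider a real function on a product of two compact convex sets. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then it has a saddle point.
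- **Prékopa–Leindler inequality [10].** If nonnegative integrable functions on $\mathbb R^p$ satisfy $f(\frac{h+h'}2)^2\ge f_1(h)f_2(h')$ for all $h,h'$, then $(\int f)^2\ge\int f_1\int f_2$.
- **Grünbaum's inequality [15].** Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$.

**Lemma A1 (Certificates).** *Let $\mathcal A\subset C(\Theta)$ be nonempty, compact and convex, and let $\mathcal F(\rho)=\max_{\varphi\in\mathcal A}\int\varphi\,d\rho$.*

1. *For each query $(\mu,s)$ there is a certificate $\varphi\in\mathcal A$ with $\mathcal F(\rho^+)=\int\varphi\,d\rho^+$ and $d\rho^+/d\mu\propto e^{-s\varphi}$.*
2. *Any functional that dominates $\rho\mapsto\int\varphi\,d\rho$, with equality at $\rho^+$, gives the same answer to this query.*
3. *Every functional satisfying Assumption 1 has this form, with $\mathcal A$ consisting of $L$-Lipschitz functions.*

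*Proof.* The first two parts are trivial for $s=0$. For $s>0$, let $\omega$ bound the oscillations of the members of $\mathcal A$. The set $\{\rho:D_{\rm KL}(\rho\|\mu)\le s\omega\}$ is convex and weakly compact. It contains every measure that does at least as well as $\mu$ in (1), and every Gibbs measure proportional to $e^{-s\varphi}\mu$ with $\varphi\in\mathcal A$.

Take a saddle point of $\int\varphi\,d\rho+s^{-1}D_{\rm KL}(\rho\|\mu)$ on the product of this set and $\mathcal A$. For fixed $\varphi$ the Gibbs measure is the unique minimizer in $\rho$. This gives parts 1 and 2.

For part 3, write $\mathcal F(\rho)=\min_{\rho'}\max_\varphi[\mathcal F(\rho')+\int\varphi\,d(\rho-\rho')]$, where $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$. Exchanging min and max yields an $L$-Lipschitz function whose integral minorizes $\mathcal F$ and equals it at $\rho$. Let $\mathcal A$ consist of all $L$-Lipschitz $\varphi\ge\mathcal F^*-L\sqrt d$ whose integral minorizes $\mathcal F$. This set is convex, and compact by Arzelà–Ascoli. ∎

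## B More Literature Review and Concluding Discussion

**Lower bound techniques.** Resisting oracles built from shifted orthogonal pieces are classical [17, 12]. Woodworth and Srebro [20] prove lower bounds for Euclidean proximal oracles. The idea of shielding undiscovered pieces behind a *wall* is due to Bubeck et al. [6]. Our construction has two further ingredients. The shifts within a group are proportional to the group's mass, so concentrating mass there does not help the algorithm. The wall is a sum of largest coordinates, and we retain only its tangents at the answers. Proposition 3 is a randomized, proximal adaptation of the instance in [2].

**Upper bound techniques.** The coupling of $y$ and $z$ follows accelerated and level methods [3, 14], and $E$ is a Bregman–Moreau envelope [4]. Cutting through a center of gravity goes back to Levin and Newman; see [17]. The rebalancing rules are inspired by negative-regret arguments in online learning [1, 24], and the term $\gamma$ by second-order corrections as in [19]. Our use of the Prékopa–Leindler inequality follows [16, 5].

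**Concluding discussion.** Theorems 1 and 2 settle the deterministic exponent under Assumption 1. The exact logarithmic factor and the randomized exponent remain open. We also do not know whether Theorem 2 holds under Lipschitz continuity at $\rho^*$ alone, or with inexact steps.

## C Proofs of Theoretical Results

In C.1, C.2 and C.4 we take $L=1$, write $\Lambda=\log k$, and assume $k\ge k_0(d)$. The letter $C$ denotes positive constants depending only on $d$. The parameters introduced in C.1 and C.3 are local to those proofs.

### C.1 Proof of Theorem 1

**Step 1: parameters.** Set

$$M=\big\lceil(\Lambda^{10}\tau k^3)^{\frac2{3d+2}}\big\rceil,\quad n=M^d,\quad G=\frac1{4M},\quad\delta=5\tau G,\quad m=\big\lfloor(24\Lambda^2\delta)^{-2/3}\big\rfloor,$$

$$K=\Big\lceil\frac{k+1}m\Big\rceil,\quad\beta=\frac1{48\Lambda^2K\sqrt m},\quad q=\Big\lfloor\frac{\beta n}{16}\Big\rfloor,\quad R=\lceil\Lambda^2K\rceil .$$

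Up to logarithmic factors, $m$ equals $(k^2/\tau^d)^{2/(3d+2)}$. By Assumption 2 this quantity lies in $[k^{2/(3d+2)},k^{14/15}]$. Also $K^2m\le Ck^2(\Lambda^2\tau/M)^{2/3}$, while $n\ge\Lambda^{20/3}k^2(\tau/M)^{2/3}$. Hence, for large $k$,

$$\Lambda^9\le m\le k,\qquad n\ge\Lambda^5K^2m,\qquad q\ge\sqrt n\ge R,\qquad Km(R+8)\le n/2 .\tag{C.1}$$

Split $\Theta$ into $n$ cubes of side $1/M$ with centers $\theta_i$. Put

$$\chi_i(\theta)=(1-2M\|\theta-\theta_i\|)_+,\qquad p_i(\rho)=\int\chi_i\,d\rho .$$

At most one $\chi_i$ is positive at any point. Let $f$ be an affine function on $\mathbb R^n$ whose linear coefficients lie in $[-2,2]$. Then $Gf(p(\rho))$ is the integral of a $1$-Lipschitz function with oscillation at most $4G$. For a maximum of such functionals, Lemma A1 and $e^{4\tau G}-1\le\delta$ give

$$|p_i(\rho^+)-p_i(\mu)|\le\delta\,p_i(\rho^+)\quad\text{for all }i.\tag{C.2}$$

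**Step 2: the adversary.** There are $K$ phases of $m$ rounds each. Round $t=(a-1)m+j$ is the $j$-th round of phase $a$. Its query is $(\mu_t,s_t)$, its answer is $\rho_t$, and we write $p^t=p(\rho_t)$. Once the algorithm has produced $\widehat\rho$, all remaining rounds use the query $(\widehat\rho,0)$. There is at least one such round.

At the start of phase $a$, the adversary draws a set $I_a$ of $8m$ indices, one at a time. Each is uniform among the indices that have been neither drawn nor *banned*. Each round bans at most $R$ indices, so by (C.1) at least $n/2$ are always available. The *wall* of phase $a$ is the convex family

$$\mathcal W_a=\Big\{p\mapsto\langle\zeta,p\rangle-3\beta\ :\ \zeta\in[0,1]^n,\ \sum_i\zeta_i\le q,\ \zeta=0\text{ on }I_1\cup\dots\cup I_a\Big\}.$$

On receiving $\mu_t$, the adversary chooses a vector $\xi^t$ supported on $I_a$ such that:

- (i) $\xi^t$ is orthogonal to $\mathbf 1$, to $p(\mu_t)$, and to $\xi^{t'}$ and $p^{t'}$ for all earlier rounds $t'$ of phase $a$;
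- (ii) $\xi^t$ vanishes wherever the sum of the earlier $\xi^{t'}$ of phase $a$ has modulus at least $2\sqrt m$;
- (iii) $\|\xi^t\|_\infty\le1$ and $\|\xi^t\|_2^2\ge2m/\Lambda^2$;
- (iv) $|\langle\xi^t,p^{t'}\rangle|\le\|p^{t'}|_{I_a}\|_2$ for all $t'<t$.

Such a vector exists. By orthogonality the sum in (ii) has squared norm at most $8m^2$, so (ii) imposes at most $2m$ linear conditions. So does (i), which leaves a subspace of dimension at least $4m$. Take a standard Gaussian vector in this subspace and divide it by $\Lambda$. The lower bound in (iii) holds with probability at least $1/2$, by Chebyshev's inequality. Each of the other $O(k)$ scalar conditions fails with probability at most $2e^{-\Lambda^2/2}$.

Define

$$h_t(p)=\langle\xi^t,p\rangle+(m+1-j)\,\delta\sum_{i\in I_a}p_i-\frac{a\beta}K,$$

$$f_t=\max\Big\{h_1,\dots,h_t,\ w_1,\dots,w_{t-1},\ \max_{w\in\mathcal W_a}w\Big\}.$$

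The adversary answers according to the functional $Gf_t(p(\cdot))$. Since $\mathcal W_a$ is convex, the certificate from Lemma A1 corresponds to a convex combination of $h_1,\dots,h_t$, $w_1,\dots,w_{t-1}$ and a single member of $\mathcal W_a$. Call this member $w_t=\langle\zeta^t,\cdot\rangle-3\beta$. Finally, the adversary bans the indices of the $R$ largest entries of $p^t$ outside $I_1\cup\dots\cup I_a$.

The hard functional is

$$\mathcal F(\rho)=G\max_{t\le Km}\max\{h_t(p(\rho)),\,w_t(p(\rho))\}.$$

It satisfies Assumption 1. Every possible value of $p(\rho)$ is realized by a measure supported on the centers $\theta_i$ and one corner of $\Theta$. Hence $\mathcal F$ has a finitely supported minimizer.

**Step 3: a good outcome of the draws.** Let $\zeta\in[0,1]^n$ be determined by the history so far. Conditionally on its past, any later draw $i$ satisfies $\mathbb E\,e^{\zeta_i}\le1+4\|\zeta\|_1/n$. By Markov's inequality, the sum of $\zeta$ over $J$ specified later draws is at most

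$$4J\|\zeta\|_1/n+\Lambda^2,\tag{C.3}$$

except with probability $e^{-\Lambda^2}$. We use (C.3) only $O(k^2)$ times, so we may fix an outcome in which every use is valid.

First apply (C.3) to $\zeta^t$ and all draws after round $t$. Since $\zeta^t$ vanishes on the earlier draws,

$$\sum_{i\in I_1\cup\dots\cup I_K}\zeta^t_i\le32Kmq/n+\Lambda^2 .\tag{C.4}$$

Next let $t$ be in phase $a$, and let $\omega_t$ be the sum of the $q$ largest entries of $p^t$ outside $I_1\cup\dots\cup I_a$. The squares of all entries outside this union sum to at most $\omega_t^2+n(\omega_t/q)^2\le2\omega_t^2$. Those still available after round $t$ are at most $\omega_t/R$.

For $a'>a$, apply (C.3) to the draws of $I_{a'}$, with $\zeta_i=(Rp^t_i/\omega_t)^2$ on these available indices and $\zeta_i=0$ elsewhere. This gives

$$\|p^t|_{I_{a'}}\|_2^2\le\omega_t^2\Big(\frac{64m}n+\frac{\Lambda^2}{R^2}\Big)\le\frac{\omega_t^2}{36K^2}.\tag{C.5}$$

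If $\omega_t=0$, (C.5) holds trivially.

**Step 4: consistency.** Fix $t=(a-1)m+j$. By (i), (iii) and (C.2), $|\langle\xi^t,p^t\rangle|\le\delta\sum_{i\in I_a}p^t_i$. Therefore

$$h_t(p^t)\ge(m-j)\delta\sum_{i\in I_a}p_i^t-\frac{a\beta}K,\qquad f_t(p^t)\ge\max\Big\{-\frac{a\beta}K,\ \omega_t-3\beta\Big\}.\tag{C.6}$$

We check that no piece of $\mathcal F$ exceeds $f_t(p^t)$ at $p^t$. Three cases need an argument.

- For $t'\ge t$, the piece $w_{t'}$ belongs to $\mathcal W_a$, because the walls decrease with the phase.
- For $t'>t$ in phase $a$, (i) gives $\langle\xi^{t'},p^t\rangle=0$. Then $h_{t'}(p^t)\le h_t(p^t)$ by (C.6).
- For $t'$ in a phase $a'>a$, use (iv), $m\delta\sqrt{8m}\le1$, (C.5) and (C.6):
$$h_{t'}(p^t)\le2\|p^t|_{I_{a'}}\|_2-\frac{(a+1)\beta}K\le\frac{\omega_t-3\beta}{3K}-\frac{a\beta}K\le f_t(p^t).$$

The certificate of round $t$ is a convex combination of pieces of $\mathcal F$. So $\mathcal F$ dominates it, and by the three cases equality holds at $\rho_t$. By Lemma A1, every answer given is the true answer for $\mathcal F$. Applying (C.6) in the last round yields $\mathcal F(\widehat\rho)\ge-G\beta$.

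**Step 5: a better measure.** Let $\Xi=\sum_t\xi^t$. By (ii) and (iii), $\|\Xi\|_\infty\le3\sqrt m$. Define

$$u_i=\frac1{8Km}\Big(1-\frac{\Xi_i}{3\sqrt m}\Big)\quad\text{for }i\in I_1\cup\dots\cup I_K,$$

and $u_i=0$ elsewhere. Then $0\le u_i\le1/(4Km)$, and each $I_a$ has mass $1/K$. Orthogonality, (iii) and the choice of $m$ give

$$h_t(u)\le-\frac{\|\xi^t\|_2^2}{24Km^{3/2}}+\frac{m\delta}K\le-4\beta+2\beta=-2\beta .$$

By (C.4) and (C.1), $w_t(u)\le8q/n+\Lambda^2/(4Km)-3\beta\le-2\beta$. The measure with mass $u_i$ at $\theta_i$ therefore has value at most $-2G\beta$. Hence

$$\mathcal F(\widehat\rho)-\mathcal F^*\ge G\beta\ge\frac{\sqrt m}{CM\Lambda^2k}\ge\frac{M^{-2/3}(\tau k^3)^{-1/3}}{C\Lambda^{8/3}}\ge\frac{\mathcal R_k}{C\Lambda^{16/3}}\ge\frac{\mathcal R_k}{\Lambda^6}.\qquad∎$$

### C.2 Proof of Theorem 2

We use the parameters of Section 4. We have $\tau B=(\tau G)^{2/3}$ and $G/B=(\tau G)^{1/3}$. By Assumption 2, $\tau B$ lies between $k^{-14/15}$ and $k^{-2/(3d+2)}$, up to logarithmic factors. Moreover $K\eta/\varepsilon=\tau BN^2/(100\Lambda^7n)\ge\Lambda^{7/3}/C$. Thus, for large $k$,

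$$\sigma\le\tfrac12,\qquad\tau B\le1,\qquad G\le B/16,\qquad K\ge1,\qquad K\eta\ge\Lambda^2\varepsilon\ge128\varepsilon .\tag{C.7}$$

There are at most $k^{6d}$ cells, so $|v|\le2$ on $\mathcal D$. Define $u\in\mathcal D$ by $u_j=\alpha+\rho^*(\text{cell }j)$. The next two lemmas are proved in C.4.

**Lemma A2 (Envelope).** *The function $E$ is convex, and a query at $x$ satisfies the following.*

1. *$E(y)\ge c+\langle g,y\rangle$ for all positive $y$. Also $\mathcal F(\rho^+)\le E(x)$ and $c\le\mathcal F(\bar x)-\tau^{-1}\log|x|$.*
2. *If $y'_j=x_j(1-\operatorname{sgn}(g_j)\delta_j)$ with $0\le\delta_j\le\frac14\min\{1,\tau|g_j|\}$, then $E(y')\le E(x)-\frac12\sum_jx_j|g_j|\delta_j$.*
3. *$g_j\le\hat g_j\le1/\tau$, $|r_j|\le G$ and $|b_i|+|r_j|\le|g_j|$. Moreover $c+\langle\hat g,u\rangle\le\mathcal F^*+k^{-3}$.*

**Lemma A3 (Soft minimum).** *Let $\Phi$ satisfy (2).*

1. *If $f(v)=\sum_je_jv_j+\sum_ie_i'V_i$ with $e_j>-B$ and $e'_i>-\kappa_i$, then*
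$$\mathsf S(\Phi+f)\ge\mathsf S(\Phi)+\sum_j\frac{Be_j}{B+e_j}z_j+\sum_i\frac{\kappa_ie'_i}{\kappa_i+e'_i}Z_i .$$
2. *Let $A_1,A_2$ be affine, where $A_1$ depends only on $(V_i)_{i\in H}$ and $A_1(z)=0$. If $\mathsf S(\Phi+A_2)\ge\mathsf S(\Phi)+2\varepsilon$, then $\mathsf S(\Phi+(A_1+A_2)_+)\ge\mathsf S(\Phi)+\varepsilon/4$.*
3. *$\mathsf S(\Phi)$ is nondecreasing in $\Phi$ and in $H$. With $\operatorname{Osc}\Phi=\max\Phi-\min\Phi$,*
$$\mathsf S(\Phi)\le\Phi(u)+\varepsilon+\varepsilon|H|\log\big(n(1+\operatorname{Osc}\Phi/\varepsilon)\big).$$

**Step 1: invariants.** Every update preserves (2). Rule (a) applies only when $\kappa_i<B/\alpha$, hence at most $C\Lambda^2$ times per block. Rule (b) applies at most once per block. So rebalancing terminates.

We show by induction that $y$ is positive and that every light block has $\kappa_iY_i\ge\eta/2$. This holds initially, and $\kappa_i$ never decreases. After rebalancing, it implies

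$$\kappa_iX_i\ge\eta/2\quad\text{and}\quad Z_i\le2KX_i\qquad(i\notin H).\tag{C.8}$$

Put $a_j=\sigma z_j/x_j$ and $\bar a_i=\sigma Z_i/X_i$, both in $(0,1)$. Before any enlargement, the definition of $w_0$ and the bound $|r_j|\le B/16$ give

$$\delta_j\le(\bar a_i+a_j)/4,\qquad\text{hence}\qquad|Y'_i-X_i|\le\sigma Z_i/2 .\tag{C.9}$$

Thus $Y'_i\ge(1-\sigma)Y_i+\sigma Z_i/2$. This preserves the lower bound on $Y_i$ in both types of round, because an enlarged block becomes heavy.

By (C.8), the two summands of $\delta_j$ are at most $K\sigma\min\{\frac12,8|b_i|/B\}$ and $K\sigma\min\{\frac14,4|r_j|/B\}$. On an enlarged block $|b_i|>B/16$, so the added term is at most $K\sigma\min\{1,16|b_i|/B\}$. Since $K\sigma=\tau B/100$, we always have $\delta_j\le\frac14\min\{1,\tau|g_j|\}$. So $y'$ is positive and Lemma A2(2) applies. In particular, enlargement changes each $y'_j$ by a factor in $[\frac12,2]$.

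**Step 2: progress of the envelope.** Lemma A2 gives

$$E(x)=c+\langle g,x\rangle\le(1-\sigma)E(y)+\sigma(c+\langle\hat g,z\rangle).$$

Combine this with Lemma A2(2) and $|g_j|\ge\max\{|b_i|,|r_j|\}$. For the step without enlargement we obtain

$$E(y')-\ell\le(1-\sigma)(E(y)-\ell)+\sigma\Delta .$$

Enlarging block $i$ lowers the right side by at least

$$\tfrac12K\sigma X_i|b_i|\ge\frac{\sigma K\eta}{64w_0}\ge\frac{2\sigma\varepsilon}{w_0}\ge\sigma\Delta .$$

Write $D=(E(y)-\ell)_+$. A descent round therefore replaces $D$ by at most $(1-\sigma)D+2\sigma\varepsilon$. By convexity of $E$, a cut round replaces it by at most $D+\sigma w\Delta=D+2\sigma\varepsilon$.

Let $N_d$ and $N_c$ count the descent and cut rounds. If $\ell\ge\mathcal F^*$, then $D\le\sqrt d$ initially, so the returned measure $\rho$ satisfies

$$\mathcal F(\rho)\le\ell+\sqrt d\,e^{-\sigma N_d}+2\sigma\varepsilon N .\tag{C.10}$$

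**Step 3: a cell is rarely fresh.** Set $w=1$ in descent rounds. Since $x_j(1-a_j)=(1-\sigma)y_j$, we have $\log(x_j/y_j)\ge a_j-2\sigma$. Without enlargement, (C.9) gives

$$\log\frac{y'_j}{x_j}\ge-\frac{\bar a_i+a_j}2,\qquad\log\frac{Y'_i}{Y_i}\ge\log\frac{(1-\sigma)(1-\bar a_i/2)}{1-\bar a_i}\ge\frac{\bar a_i}2-2\sigma .$$

By concavity of the logarithm, each round increases $\log(y_jY_i)$ by at least $w(a_j/2-4\sigma)$. Block $i$ is enlarged at most once, which costs at most $\log4$.

Initially $\log(y_jY_i)\ge-C\Lambda$. Without enlargement $Y'_i\le(1-\sigma)Y_i+3\sigma$, so $y_j\le Y_i\le6$ throughout. A fresh cell has $a_j>K\sigma$. Summing over rounds, we obtain for every $j$

$$\sum_{\text{rounds}}w\,\mathbf 1_{j\text{ fresh}}\le\frac{C(\Lambda+\sigma N)}{K\sigma}\le\frac{C\Lambda^3}{\tau B}.\tag{C.11}$$

**Step 4: many rounds are descent rounds.** Assume $\ell\ge\mathcal F^*+k^{-3}$. We track $P=\Phi(u)-\mathsf S(\Phi)$. Initially $P\le4B\Gamma$, and enlarging $H$ never increases $P$.

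*Rebalancing.* By Lemma A3(1) with $e'_i=-\kappa_i/2$, and since $\psi\ge0$, rule (a) lowers $\mathsf S$ by at most $\kappa_iZ_i<\eta$. It lowers $\Phi(u)$ by at least $\kappa_iU_i/4$. Rule (b) raises $\mathsf S$ by at least $\kappa_iZ_i/2>K\eta/2$, and raises $\Phi(u)$ by $\kappa_iU_i$.

Each use of (a) increases $\kappa_i$ by at most $\kappa_i/4$. Hence the changes of $\Phi(u)$ due to block $i$ sum to at most $BU_i$. If (b) is used $N_b$ times, rebalancing changes $P$ in total by at most

$$C\Lambda^2n\eta+2B-N_bK\eta/2\ \le\ C\Lambda^2B-N_bK\eta/2 .$$

*Cut rounds.* Put $A_1=w\sum_{i\in H}b_i(V_i-Z_i)$ and $A_2=A-A_1$. We have $w<w_0\le1$ and $\gamma\le G/2$. So $A_2$ has coefficients $wb_i$ on the light blocks, of modulus at most $\kappa_i/2$, and cell coefficients of modulus at most $B/2$.

For $|e|\le\kappa/2$ we have $\kappa e/(\kappa+e)\ge e-2e^2/\kappa$. On a fresh cell the quadratic loss is $2w^2(r_j+\gamma)^2/B\le w\gamma$, so the added term $w\gamma$ covers it. Lemma A3(1) now yields

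$$\mathsf S(\Phi+A_2)-\mathsf S(\Phi)\ge w\Delta=2\varepsilon .$$

By Lemma A3(2), the cut raises $\mathsf S$ by at least $\varepsilon/4$. By Lemma A2(3), it raises $\Phi(u)$ by at most $w\gamma\sum_{j\text{ fresh}}u_j$. By (C.11), these increases of $\Phi(u)$ sum to at most $C\Lambda^3G^2/(\tau B^2)=C\Lambda^3B$.

*Lower bound on $P$.* We have $\kappa_i\le2B/\alpha$ and $|x|\ge\sigma\alpha$. Together with the upper bounds on $c$ and $\hat g$ in Lemma A2, this gives $|\Phi|\le k^C$ throughout. Also $\varepsilon\ge k^{-C}$ and $|H|\le N_b+N_d$. At the end of the run, Lemma A3(3) therefore gives

$$-C\varepsilon\Lambda(1+N_b+N_d)\le P\le C\Lambda^3B-\frac{N_bK\eta}2-\frac{N_c\,\varepsilon}4 .$$

Since $K\eta\ge\Lambda^2\varepsilon$, the terms in $N_b$ can be dropped. Since $\Lambda^3B=\varepsilon N/\Lambda$, we get $N_c\le CN/\Lambda+C\Lambda(1+N_d)$. With $N_c+N_d=N$, this forces $N_d\ge N/(C\Lambda)$, so $\sigma N_d\ge\Lambda^2/C$. By (C.10),

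$$\ell\ge\mathcal F^*+k^{-3}\quad\Longrightarrow\quad\mathcal F(\rho)\le\ell+\varepsilon_1 .\tag{C.12}$$

**Step 5: bisection.** By (C.12), the left endpoint stays below $\mathcal F^*+k^{-3}$. Some evaluated measure always has value at most the right endpoint plus $\varepsilon_1$. There are at most $5\Lambda$ runs, hence at most $1+5\Lambda(N+1)\le k$ queries.

Finally, $B/k\le C\Lambda^{68/15}\mathcal R_k$ and $\mathcal R_k\ge k^{-12/5}$. Therefore

$$\mathcal F(\widehat\rho)-\mathcal F^*\le\frac{2\Lambda^7B}N+3k^{-3}\le C\Lambda^{8+68/15}\,\mathcal R_k\le\Lambda^{13}\mathcal R_k .\qquad∎$$

### C.3 Proof of Proposition 3

Use the bumps $\chi_i$ and the map $p$ of C.1, with the present $M$. Put $K=4(k+1)$, $\delta=1/(2K^2)$ and $G=\min\{1/\tau,L/(2M)\}$. Then $n=M^d\ge12K^2$. For independent uniform indices $i_1,i_2,\dots$, define

$$\mathcal F_a(\rho)=G\max_{b\le a}\big(-p_{i_b}(\rho)-b\delta\big).$$

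These functionals satisfy Assumption 1. The empirical measure of $\theta_{i_1},\dots,\theta_{i_K}$ shows that $\min\mathcal F_K\le-G/K$.

Fix the random seed of the algorithm, assume it makes exactly $k$ queries, and treat $(\widehat\rho,0)$ as query $k+1$. Let $a_0=0$, and let $a_t$ be the first $a>a_{t-1}$ with $p_{i_a}(\mu_t)<\delta/3$. Answer query $t$ according to $\mathcal F_{a_t}$.

The center $\mu_t$ depends only on $i_1,\dots,i_{a_{t-1}}$, and at most $3/\delta\le n/2$ indices fail the test. Thus $\mathbb E\,a_{k+1}\le2(k+1)=K/2$, and $a_{k+1}<K$ with probability at least $1/2$.

By Lemma A1, $p_{i_{a_t}}(\rho_t)\le e^{\tau G}p_{i_{a_t}}(\mu_t)<\delta$. So $\mathcal F_{a_t}(\rho_t)>-G(a_t+1)\delta$, and no later piece is active at $\rho_t$. On the event $a_{k+1}<K$, all answers are therefore correct for $\mathcal F_K$, and $\mathcal F_K(\widehat\rho)\ge-G/(2K)$.

The error on $\mathcal F_K$, averaged over the indices and the seed, is at least $G/(4K)$. Some choice of the indices attains this bound. ∎

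### C.4 Proofs of technical results

*Proof of Lemma A2.* By Lemma A1 there is a $1$-Lipschitz $\varphi$ with

$$d\rho^+/dx=e^{-\tau\varphi},\qquad\mathcal F(\rho)\ge c'+\int\varphi\,d\rho\quad\text{for all }\rho,$$

where $c'=\mathcal F(\rho^+)-\int\varphi\,d\rho^+$. With $f=d\rho/dy$, the bracket in the definition of $E(y)$ equals $\int(f\log f-f+1)\,dy\ge0$. Hence $E(x)=c'+(|x|-1)/\tau=c'+\langle g,x\rangle$, so $c'=c$.

(1) Integrate the pointwise inequality $\tau\varphi f+f\log f-f+1\ge1-e^{-\tau\varphi}$ against $y$. Both $x$ and $y$ are uniform on each cell, so this gives $E(y)\ge c+\langle g,y\rangle$. Thus $E$ has a supporting affine function at every point, and is convex. The bracket is nonnegative, so $\mathcal F(\rho^+)\le E(x)$. The bound on $c$ follows by using $\bar x$ as a competitor in $E(x)$.

(2) Write $y'_j=x_j(1+e_j)$ and use $\rho^+$ as a competitor in $E(y')$:

$$E(y')-E(x)\le\sum_jx_j\Big[g_je_j+\big(\tau^{-1}-g_j\big)\big(e_j-\log(1+e_j)\big)\Big].$$

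Here $0\le e_j-\log(1+e_j)\le\delta_j^2$. So each bracket is at most $-|g_j|\delta_j+(\tau^{-1}+|g_j|)\delta_j^2\le-|g_j|\delta_j/2$.

(3) By the mean value theorem, $g_j=(1-e^{-\tau\varphi_j})/\tau$, where $\varphi_j$ is a value of $\varphi$ on the closure of cell $j$. Thus $g_j\le\min\{\varphi_j,1/\tau\}$, and the $\varphi_j$ in one block differ by at most $G$. Since $\hat g_j=\max\{g_j,b_i-G\}$, we get $g_j\le\hat g_j\le\min\{\varphi_j,1/\tau\}$.

The number $b_i$ lies between $0$ and $g_j$, so $|b_i|+|r_j|\le|g_j|$. If $g_j>b_i$, then $g_j-b_i=(g_j)_+-(g_{j'})_+$, where $j'$ minimizes $g$ in the block. The map $s\mapsto(1-e^{-\tau s})_+/\tau$ is $1$-Lipschitz, so $r_j\le G$. Finally,

$$c+\langle\hat g,u\rangle\le c+\int\varphi\,d\rho^*+\sqrt d\,k^{-4}+\frac{\alpha k^{6d}}\tau\le\mathcal F^*+k^{-3}.\qquad∎$$

*Proof of Lemma A3.* (1) Pinsker's inequality on two points gives

$$\psi(s)+\psi(s')-2\psi\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{s+s'}\ge(\sqrt s-\sqrt{s'})^2 .$$

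For $e>-\kappa$ we also have

$$es-\frac{\kappa e}{\kappa+e}s'+\kappa(\sqrt s-\sqrt{s'})^2=\frac{\big((\kappa+e)\sqrt s-\kappa\sqrt{s'}\big)^2}{\kappa+e}\ge0 .$$

Let $\tilde f$ be the linear function with cell coefficients $Be_j/(B+e_j)$ and block coefficients $\kappa_ie'_i/(\kappa_i+e'_i)$. By (2) and the last two displays,

$$(\Phi+f)(v)+(\Phi-\tilde f)(v')\ge2\Phi\Big(\frac{v+v'}2\Big)\quad\text{for all }v,v'\in\mathcal D .$$

Minimize over $v$ and $v'$ with prescribed heavy block masses, and apply the Prékopa–Leindler inequality. This gives $\mathsf S(\Phi+f)+\mathsf S(\Phi-\tilde f)\ge2\mathsf S(\Phi)$.

Next, $(\Phi-\tilde f)_H(h)\le\Phi_H(h)-\tilde f(v(h))$, so Jensen's inequality gives $\mathsf S(\Phi-\tilde f)\le\mathsf S(\Phi)-\tilde f(z)$. The two bounds together prove the claim. For $H=\emptyset$ both hold directly, without integration.

(2) The density $\pi$ is log-concave with mean $(Z_i)_{i\in H}$. Grünbaum's inequality gives $\pi(A_1<0)\le1-1/e$, which is also true if $A_1\equiv0$. Bound $(A_1+A_2)_+$ below by $0$ where $A_1<0$, and by $A_2$ elsewhere. Then

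$$e^{-\mathsf S(\Phi+(A_1+A_2)_+)/\varepsilon}\le\big(1-e^{-1}+e^{-2}\big)\,e^{-\mathsf S(\Phi)/\varepsilon}\le e^{-1/4}\,e^{-\mathsf S(\Phi)/\varepsilon}.$$

(3) Monotonicity in $\Phi$ is clear. Adding a block to $H$ replaces a maximum of $e^{-\Phi/\varepsilon}$ over $V_i$ by an integral over an interval of length at most one, so $\mathsf S$ cannot decrease.

Put $s=\varepsilon/(\varepsilon+\operatorname{Osc}\Phi)$. By convexity, $\Phi\le\Phi(u)+\varepsilon$ on $(1-s)u+s\mathcal D$. The image of this set in $\mathbb R^H$ has volume $s^{|H|}/|H|!\ge(s/n)^{|H|}$. Restricting the integral that defines $\mathsf S$ to this image proves the bound. ∎
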